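# Counting the Input Regions of a Spiking Neuron with Spike Times and Lyndon Words

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neuron driven by a constant input for $T$ steps divides its input space into regions, one for each spike train. Theorem 4.1 of the SpikeDet paper bounds their number quadratically for the Leaky Integrate-and-Fire (LIF) neuron and cubically for the Time-Evolving LIF (TE-LIF) neuron. **The cubic bound is false, so that theorem cannot be proved as written.** A later version of the paper replaces it by the order $\Theta(2^T/T)$, for the maximum over decay factors $\beta\in[0,1]$ and input-independent initial potentials. This note gives a short, self-contained proof of that corrected theorem at full strength. The quadratic bound follows from one induction on spike times. Both exponential bounds follow from maps to Lyndon words, and the count is exact for $\beta=1$ and zero initial potential. The original cubic bound holds for all windows and initial potentials if and only if $\beta\le 1/2$.

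## 1 Introduction

Spiking Neural Networks (SNNs) communicate through binary spike trains, so a neuron can distinguish two inputs only if they produce different trains. The number $N(T)$ of trains that constant inputs produce in $T$ steps is therefore a basic measure of expressivity.

The SpikeDet paper (Anonymous, Theorem 4.1) asserts that

$$N_{\rm LIF}(T)\le 1+\frac{T(T+1)}2, \tag{1}$$

$$N_{\rm TE}(T)\le 1+C\,\frac{T(T+1)(2T+1)}6,\qquad C=1+\Big\lceil \frac13+\frac{|H_0|}{3V_{th}}\Big\rceil . \tag{2}$$

Here $H_0$ is the initial potential and $V_{th}$ is the threshold, and the paper's decay ratio $\hat\beta=2$ has been substituted.

Inequality (2) fails at $\beta=1$, the case treated in that paper's proof. For $H_0=0$ and $T=16$ it allows 2993 regions, while there are at least $2^{16}/16=4096$.

The later version (Zhang et al., 2026, Theorem 1) renames the neuron TM-LIF and corrects the statement. Let $P(T)$ be the largest number of regions with nonempty interior, over all $\beta\in[0,1]$ and all input-independent $H_0$. The *corrected theorem* says that

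$$P_{\rm LIF}(T)\le 1+\frac{T(T+1)}2,\qquad P_{\rm TE}(T)=\Theta\Big(\frac{2^T}{T}\Big), \tag{3}$$

and that the second order is attained at $\beta=1$, $H_0=0$.

For a single neuron with constant input, this note contributes the following:

1) A proof of (1), for all $\beta\in[0,1]$ and all $H_0$, by one induction with no auxiliary potential and no case distinction.
2) An elementary proof of the rest of (3), in the explicit form $2^T/T\le P_{\rm TE}(T)\le120\cdot 2^T/T$. At $\beta=1$, $H_0=0$ it identifies every region boundary.
3) The exact range of $\beta\in[0,1]$ in which (2) holds for all $T$ and $H_0$, namely $\beta\le1/2$.

## 2 Related Work

**Quadratic bounds.** Inequality (1) is due to Nguyen et al. (2025). Their argument, which the SpikeDet paper follows, compares the order of spike histories with the order of their candidate hyperplanes. The simplest earlier proof I know is in Zhang et al. (2026, Appendix A.2). It shows that the spike count, and the sum of that count with the potential, are both monotone in the input. The induction is joint and separates equal from unequal counts. Yang (2026, Theorem 6) uses the same pair of quantities when the initial potential varies. The proof below also rests on monotonicity, but applies it to spike times, where it can be read off from the formula that defines them.

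**Exponential bounds.** The order $2^T/T$, and with it the failure of (2), is due to Zhang et al. (2026). I could consult their statement and their quadratic argument, but not their proof of the exponential estimates. I therefore cannot compare the two proofs of that part, and ingredients may overlap. The slope argument for Corollary 4.2 is standard for expanding maps. Yang (2026, Theorem 8(c)) applies it to varying initial potentials.

**Lyndon words.** These words are known to index the stability intervals of the doubling map with a hole (Carminati & Tiozzo, 2014; see Kalle et al., 2018, for other bases). The exact count below is a finite-time counterpart of that description. Marking a word by a block that occurs nowhere else in it is a classical device from synchronization codes (Gilbert, 1960). No result of the papers in this section is used in the proofs.

## 3 Preliminary

**Neurons.** Fix $w\ne0$, $b\in\mathbb R$, $V_{th}>0$, $\beta\in[0,1]$ and $H_0\in\mathbb R$. On input $x$ the neuron evolves by

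$$V_t=\beta H_{t-1}+(\langle w,x\rangle+b)\,\omega_t,\qquad s_t=\mathbf 1[V_t>V_{th}\omega_t],\qquad H_t=V_t-V_{th}\omega_ts_t .$$

For $0\le t\le T$, LIF has $\omega_t=1$ and TE-LIF has $\omega_t=2^{T-t}$. Put $h_t=H_t/(V_{th}\omega_t)$ and $z=(\langle w,x\rangle+b)/V_{th}$. Both models become

$$v_t=qh_{t-1}+z,\qquad s_t=\mathbf 1[v_t>1],\qquad h_t=v_t-s_t, \tag{4}$$

with $q=\beta$ for LIF and $q=2\beta$ for TE-LIF. Unrolling gives

$$v_t=q^th_0+D_tz-\sum_{i=1}^{t-1}q^{t-i}s_i,\qquad D_t=1+q+\dots+q^{t-1}\ge 1 . \tag{5}$$

**Regions.** A *region* is a nonempty set consisting of all $z\in\mathbb R$ that produce a given train $s_1\dots s_T$, and $N(T)$ is the number of regions. By (5), each $s_t=1$ imposes a strict lower bound on $z$, and each $s_t=0$ imposes a weak upper bound. Regions are therefore intervals, open on the left and closed at any finite right endpoint. All of them have nonempty interior, as do their preimages in $x$-space.

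Call $z$ a *cut* if $v_t=1$ for some $t\le T$. The cuts are exactly the finite right endpoints, so $N(T)$ is one more than the number of cuts.

The count is per neuron, as in the SpikeDet proof and in the corrected theorem. Read as bounds for a whole layer, (1) and (2) would already fail at $T=1$, $H_0=0$, where two neurons can create four regions.

**Lyndon words.** A nonempty binary word is *Lyndon* if it is lexicographically strictly smaller than each of its nontrivial rotations. Every Lyndon word other than $0$ ends in $1$, since moving a final $0$ to the front cannot increase a word. Let $L_n$ count the Lyndon words of length $n$, and let $\Lambda(n)=L_1+\dots+L_n$.

Each word of length $n$ is a power of a unique primitive word (one that is not a proper power), whose length $d$ divides $n$. That word has $d$ distinct rotations, exactly one of which is Lyndon. Hence $2^n=\sum_{d\mid n}dL_d$, and

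$$\frac{2^n}{n}\le\Lambda(n)\le\sum_{d=1}^n\frac{2^d}{d}\le 3\cdot\frac{2^n}{n}. \tag{6}$$

The last inequality is checked directly for $n\le3$. It passes from $n$ to $n+1$ because $3/n\le4/(n+1)$ for $n\ge3$.

## 4 Method

### 4.1 The Corrected Theorem

**Theorem 4.1.** *Consider a single neuron with constant input as in Section 3, and let $T\ge1$.*

*(a) For LIF with $\beta\in[0,1]$, and for TE-LIF with $\beta\in[0,1/2]$, every $H_0$ gives*
$$N(T)\le1+T(T+1)/2 .$$

*(b) For TE-LIF with $\beta=1$ and $H_0=0$,*
$$N(T)=\Lambda(T)\ge 2^T/T .$$

*(c) For TE-LIF with any $\beta\in[0,1]$ and any $H_0$,*
$$N(T)\le10\,\Lambda(T+2)\le120\cdot2^T/T .$$

*In particular (1) and (3) hold, and the order $2^T/T$ is attained at $\beta=1$, $H_0=0$.*

**Remark.** The proof is in Appendix A, and each part has one idea. In (a), a larger input cannot delay any spike. In (b), the cuts are the periodic binary fractions whose period is a nonzero Lyndon word. In (c), up to a symmetry, a silence of length $k$ after a spike leaves only five choices for the first $k$ symbols. Those symbols can then be traded for a marker that turns the train into a Lyndon word.

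### 4.2 The Original Cubic Bound

**Corollary 4.2.** *Fix $\beta\in[0,1]$. For a single TE-LIF neuron with constant input, (2) holds for all $T$ and $H_0$ if and only if $\beta\le1/2$. If $\beta>1/2$, it fails at $H_0=0$ for all sufficiently large $T$.*

**Remark.** The original proof breaks at its packing step. That step bounds how many well-separated thresholds fit in one feasible interval. The histories being counted each have their own interval, so the estimate does not bound how many of them split.

## 5 Numerical Comparison

Table 1 compares the exact count with the two polynomial expressions. The values of $\Lambda$ agree with OEIS sequence A062692.

Table 1: The exact TE-LIF count at $\beta=1$, $H_0=0$, where $C=2$. Bold entries violate (2).

| $T$ | 4 | 8 | 12 | 13 | 14 | 16 |
|---|---|---|---|---|---|---|
| LIF bound (1) | 11 | 37 | 79 | 92 | 106 | 137 |
| Claimed bound (2) | 61 | 409 | 1301 | 1639 | 2031 | 2993 |
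| Exact count $\Lambda(T)$ | 8 | 71 | 747 | 1377 | **2538** | **8800** |

## 6 Conclusion

For a single neuron with constant input, monotonicity of spike times gives the quadratic LIF bound. The cubic TE-LIF bound is valid in general only for $\beta\le1/2$, where the quadratic bound already applies. Over all $\beta\in[0,1]$ and $H_0$, the largest TE-LIF count lies between $\Lambda(T)$ and $10\Lambda(T+2)$, which proves the corrected theorem.

## References

Anonymous. Unleashing SNNs in object detection with time-evolving neuron and dual-stream spiking attention. Submission to ICLR 2026.

Carlo Carminati and Giulio Tiozzo. The local Hölder exponent for the dimension of invariant subsets of the circle. arXiv:1410.5761, 2014.

Edgar N. Gilbert. Synchronization of binary messages. *IRE Transactions on Information Theory*, 6(4):470–477, 1960.

Charlene Kalle, Derong Kong, Niels Langeveld, and Wenxia Li. The β-transformation with a hole at 0. arXiv:1803.07338, 2018.

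Duc Anh Nguyen, Ernesto Araya, Adalbert Fono, and Gitta Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. *ICML*, 2025. arXiv:2505.18023.

OEIS Foundation. Sequence A062692. *The On-Line Encyclopedia of Integer Sequences*.

Dekun Yang. Hard resets compose: Exact time-parallel spiking neurons via piecewise-affine map scans. arXiv:2612.11799, 2026.

Jianshu Zhang, Yuji Ren, Wei Huang, Xinzhe Yuan, Zhuo Chen, Nanyang Ye, and Qinying Gu. Unleashing SNNs for object detection with time-modulated neuron and dual-stream spiking attention. arXiv:2612.14713, 2026.

# Appendix

## A Proof of Theorem 4.1

### 1. Spike Times Are Monotone: Part (a)

Here $0\le q\le1$. Put $\tau_0=0$. For $1\le j\le T$, let $\tau_j$ be the time of the $j$-th spike, or $T+1$ if there is none. By (5),

$$\tau_j=\min\Big\{t:\ \tau_{j-1}<t\le T,\ \ q^th_0+D_tz>1+\sum_{i=1}^{j-1}q^{\,t-\tau_i}\Big\},\qquad\min\emptyset:=T+1 .$$

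Raising $z$ or lowering $\tau_1,\dots,\tau_{j-1}$ can only enlarge this set. By induction on $j$, every $\tau_j$ is nonincreasing in $z$. Since $j\le\tau_j\le T+1$, it changes value at most $T+1-j$ times as $z$ increases. The train therefore changes at most $T(T+1)/2$ times. ∎

This also gives the termwise bound $N(t)-N(t-1)\le t$ behind the original statement. A region with $j-1$ spikes before time $t$ splits at time $t$ only if the monotone function $\mathbf 1[\tau_j\le t]$ is nonconstant on it. For each $j\le t$, at most one of these disjoint intervals has that property.

### 2. Cuts Are Lyndon Words: Part (b)

Here $q=2$ and $h_0=0$. For a word $a=a_1\dots a_n$ ending in $1$, consider the periodic binary fractions

$$y_i=0.\overline{a_{i+1}\dots a_na_1\dots a_i},\qquad g_i=y_i-y_0\qquad(0\le i\le n).$$

Since $y_i=2y_{i-1}-a_i$ and $0<y_i\le1$, we have

$$g_i=2g_{i-1}+y_0-a_i,\qquad g_0=g_n=0,\qquad g_i<1. \tag{7}$$

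The word $a$ is Lyndon exactly when $g_i>0$ for all $0<i<n$.

Suppose that $a$ is Lyndon with $n\le T$, and take $z=y_0$. Induction using (4) and (7) gives $v_i=g_i+a_i\ne1$, $s_i=a_i$ and $h_i=g_i$ for $0<i<n$. Then $v_n=g_n+a_n=1$, so $z$ is a cut. It determines $a$, because $n$ is the first time with $v_n=1$ and $a=s_1\dots s_{n-1}1$.

Conversely, let $z$ be a cut with $v_n=1$, and put $a=s_1\dots s_{n-1}1$. Equation (5) reads $(2^n-1)z=\sum_{i=1}^n2^{n-i}a_i$, so $z=y_0>0$. A positive input keeps $h_i>0$ for all $i\ge1$. By (4) and (7), $g_i=h_i>0$ for $0<i<n$, so $a$ is Lyndon.

The cuts thus correspond bijectively to the Lyndon words of length at most $T$ other than $0$. Hence $N(T)=\Lambda(T)$, and (6) gives the lower bound. ∎

### 3. Encoding Trains by Lyndon Words: Part (c)

If $q=0$ there are only two trains, so fix $0<q\le2$ and $h_0$. We use only the following consequences of (4):

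$$h_t+s_t=qh_{t-1}+z,\qquad s_t=1\Rightarrow h_t\ge0,\qquad s_t=0\Rightarrow h_t\le1. \tag{8}$$

They are preserved by the reflection $(h_t,s_t,z)\mapsto(1-h_t,\,1-s_t,\,2-q-z)$, which exchanges the two sides of $z=1-q/2$. It therefore suffices to show, for arbitrary $h_0$, that at most $5\Lambda(T+2)$ words $s$ of length $T$ satisfy (8) for some

$$z\ge1-q/2\ge0. \tag{9}$$

For such a word, let $k$ be the length of its longest run of zeros that follows a one, with $k=0$ if there is no such run.

**(i) A long silence forces a small input.** If $s_t=0$, then $h_t\le1$, so (9) gives $h_t\ge qh_{t-1}+(1-q/2)h_t$. That is, $h_t\ge2h_{t-1}$. On the first silent step after a spike, (8) gives $h_t\ge z$. Following the longest run to its end, we obtain

$$2^{k-1}z\le1\qquad\text{if }k\ge1. \tag{10}$$

**(ii) Given $k$, the first $k$ symbols have at most five possibilities.** Let $c(h)=\min(1,\max(0,h))$ and $v=qh_{t-1}+z$. By (8), $s_t+c(h_t)=2c(v/2)$. We claim that

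$$|s_t+c(h_t)-2c(h_{t-1})|\le z. \tag{11}$$

Indeed, (9) gives $0\le2-q\le2z$, and there are three cases.

- If $0\le h_{t-1}\le1$, then $|v-2h_{t-1}|=|z-(2-q)h_{t-1}|\le z$, and $c$ is 1-Lipschitz.
- If $h_{t-1}<0$, then $v\le z$, so $2c(v/2)\in[0,z]$.
- If $h_{t-1}>1$, then $v\ge q+z\ge2-z$, so $2c(v/2)\in[2-z,2]$.

For $k\ge1$, sum (11) over $t\le k$ with weights $2^{k-t}$. The expressions inside the absolute values telescope, and (10) gives

$$\Big|\sum_{t=1}^k2^{k-t}s_t+c(h_k)-2^kc(h_0)\Big|\le(2^k-1)z<2 .$$

The integer with binary digits $s_1\dots s_k$ therefore lies in the open interval $(2^kc(h_0)-3,\ 2^kc(h_0)+2)$, which contains at most five integers. For $k=0$ the prefix is empty.

**(iii) Replace the prefix by a marker.** Write $s=p\,0^j\,u$, where $p$ has length $k$, $j\ge0$, and $u$ is empty or begins with $1$. Send $s$ to

$$\ell=0^{k+1}\,u\,1 .$$

Every run of zeros in $u$ follows a one, so it has length at most $k$. No nontrivial rotation of $\ell$ can then begin with $0^{k+1}$. Thus $\ell$ is a Lyndon word, of length $T+2-j\le T+2$.

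From $\ell$ we recover $k$, then $u$, then $j$. By (ii), at most five choices of $p$ remain. There are therefore at most $5\Lambda(T+2)$ words $s$. The reflection and (6) now give

$$N(T)\le10\,\Lambda(T+2)\le120\cdot2^T/T. \qquad ∎$$

## B Proof of Corollary 4.2

If $\beta\le1/2$, Theorem 4.1(a) gives $N(T)\le1+\sum_{t\le T}t\le1+C\sum_{t\le T}t^2$, which is (2). If $\beta=1$ and $H_0=0$, Theorem 4.1(b) gives $N(T)\ge2^T/T$.

In the remaining case $1<q<2$, take $h_0=0$ and $z\in[0,2-q]$. By induction, $v_t\in[0,2]$ and $h_t\in[0,1]$ for all $t$. On each region, (5) shows that $h_T$ is affine in $z$ with slope $D_T\ge q^{T-1}$. Each region therefore meets $[0,2-q]$ in an interval of length at most $q^{1-T}$, and so

$$N(T)\ge(2-q)\,q^{T-1}.$$

Both lower bounds eventually exceed every cubic polynomial in $T$. ∎

## C Limitation

The results concern the recurrence in Section 3 with constant input and exact arithmetic, which is the setting of both versions of the SpikeDet theorem. They do not address the Verilog routine in the SpikeDet paper, which accumulates all inputs before it fires. The constant 120 has not been optimized.
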